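# Self-Clustering Rollout Designs for Causal Inference under Unknown Symmetric Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Rollout experiments can estimate the total treatment effect without knowing the interference network, but they extrapolate, which requires low-order interactions. Clustered designs avoid extrapolation, but a good clustering has had to come from network or covariate data. We show that an adaptive, irreversible rollout can obtain the benefit of the best clustering from its own noisy outcomes.

We assume that the network is symmetric with known degrees, that it is unweighted or has uniformly small weights, and that outcomes have a non-vanishing, approximately linear response at low exposure. The interaction order is unrestricted. For any fixed $\delta>0$, our design uses a number of rounds polynomial in $K$ and $\log n$. Its bias is at most $\delta$ plus the smallest cut of any clustering into groups of size at most $n/K$. For treatment budgets $2/K\le p\le1/4$ and large $n$, its worst-case mean squared error over weighted networks with a given cut is within an absolute constant of the best achievable by designs that know the network. Adaptivity is necessary: with noisy outcomes and polylogarithmically many rounds, a design that does not see the edges needs $\Omega(\log n/\log\log n)$ adaptive phases to reach small error, even on disjoint cliques.

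## 1 Introduction

Under interference, one individual's treatment can change another's outcome. A decision-maker who is considering a universal launch wants the *total treatment effect* (TTE), which compares treating everyone with treating no one. Often only a fraction $p$ of the population may be treated, and treatment cannot be withdrawn.

Cortez-Rodriguez et al. (2025) study two responses to this constraint. One is to roll out treatment and extrapolate the average outcome. This needs no network information, but its variance bound is exponential in the interaction order $\beta$. The other is to concentrate the budget in selected clusters, which replaces extrapolation by a bias from cut edges. In their Amazon simulation, the best mean squared error (MSE) is 0.32 without clustering and 0.024 with clusters computed from the true graph.

We ask whether this kind of gain is available to an experimenter who never observes an edge. Reconstructing the graph first is generally impossible. With $d$ neighbors, one tie moves an outcome by about $1/d$, so testing it under constant noise takes on the order of $d^2$ rounds. We show that, under the conditions of Section 2, the gain is available anyway, in a number of rounds that does not grow with $d$.

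**Related Work.** Yu et al. (2022) and Cortez et al. (2022) developed rollout estimators for unknown networks under linear and low-order models. Cortez-Rodriguez et al. (2025), the closest work, add a clustered first stage and take the clustering as an input. Work on choosing clusters or correlated assignments uses an observed network or a proxy for it (Ugander et al., 2013; Viviano et al., 2023; Eichhorn et al., 2024; Thiyageswaran et al., 2026).

Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for single-assignment experiments. The latter cover treatment budgets, and show that not knowing cluster memberships at design time can increase the risk exponentially in the cluster size. Gleich et al. (2026) and Wang et al. (2026) learn interference structure adaptively in order to target treatment. Wai et al. (2020) recover communities without observing edges, from the outputs of a linear graph filter. To our knowledge, no earlier design competes with the best clustering of an unobserved network.

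Our proofs draw on several known ideas.

- The second stage is an ego-cluster design (Saint-Jacques et al., 2019). For low degrees, it is a form of snowball sampling (Goodman, 1961).
- The first stage builds a weak regularity partition (Frieze and Kannan, 1999; Trevisan et al., 2009). Comparing that partition with every clustering is in the spirit of omniprediction (Gopalan et al., 2022).
- Its inner loop is a noisy power method. The analysis of Hardt and Price (2014) needs relative error $O(n^{-1/2})$ along the target direction, which our nonlinear responses do not provide. We instead couple two runs, as Jin et al. (2017) do for saddle points, and round by level sets, as in Bilu and Linial (2006).
- The adaptivity bound tracks information growth, following Russo and Zou (2016) and Simchowitz et al. (2018).

**Contributions.** Under the assumptions summarized in the abstract, we show the following.

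- A rollout that sees no edges has bias at most the optimal cut plus $\delta$. Its learning stage treats at most half as many people as one cluster of size $n/K$ (Theorem 1).
- On a class of weighted networks with cut at most $\phi$, the minimax MSE for large $n$ is of order $\phi^2+1/(pK)$, whether or not the network is known (Theorem 2 and Corollary 1).
- No non-adaptive rollout achieves this without seeing the network. With noise, any fixed number of adaptive phases requires polynomially many rounds (Theorem 3).

## 2 Preliminaries

Each individual $i\in[n]$ has a fixed potential outcome function $Y_i:\{0,1\}^n\to\mathbb R$. The estimand is
$$\mathrm{TTE}=\tfrac1n\textstyle\sum_i\big(Y_i(\mathbf 1)-Y_i(\mathbf 0)\big).$$

The network is an unknown **symmetric** nonnegative matrix $W$ with zero diagonal and row sums $r_i\le1$. An undirected graph with degrees at most $d$ corresponds to $W=\mathrm{Adj}/d$. Let $\partial_jY_i(z)$ be the change in $Y_i(z)$ when $z_j$ is switched from 0 to 1.

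**Assumption 1 (Bounded Influence).** For all $z$ and $j\ne i$, we have $|\partial_jY_i(z)|\le W_{ij}$ and $|\partial_iY_i(z)|\le1$.

**Assumption 2 (Response at Low Exposure).** There are a known $\Lambda\ge1$ and unknown $a_i$ with $1/\Lambda\le|a_i|\le1$ such that, whenever $j\ne i$ and $z_i=0$,
$$|\partial_jY_i(z)-a_iW_{ij}|\le\Lambda W_{ij}\big((Wz)_i+W_{ij}\big),\qquad|\partial_jY_i(\mathbf 0)|\ge W_{ij}/\Lambda .$$

These assumptions do not bound the interaction order, and they require neither monotonicity nor anonymous interference. Behavior at high exposure need not be predictable from behavior at low exposure. Up to scaling, one example is $Y_i=f_i(z_i,(Wz)_i)$, where the unknown functions $f_i$ are uniformly $C^2$ in exposure and the slopes of $f_i(0,\cdot)$ are bounded away from zero.

A *rollout with budget $p$* chooses assignments $\mathbf 0=z^0\le z^1\le\cdots$ and never treats more than $pn$ individuals. In round $t$ it observes every $Y_i(z^t)$ with independent $N(0,\sigma^2)$ noise, as in Cortez et al. (2022). Assignments may repeat and may depend on earlier observations.

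We call a rollout *graph-agnostic* if it is given only the row sums $r_i$ and scalar parameters. When the row sums all equal one, it has no information that distinguishes one individual from another.

Let $K$ be an integer dividing $n$. Our benchmark is the optimal cut
$$\phi_K(W)=\min_\Pi\ \tfrac1n\textstyle\sum_{i,j}W_{ij}\,\mathbb I\big(\pi(i)\ne\pi(j)\big).$$
Here $\Pi$ ranges over clusterings whose clusters have size at most $n/K$, and $\pi(i)$ is the cluster of $i$. Cluster sizes may be unequal.

We use normalized norms: $\langle u,v\rangle=\frac1n\sum_iu_iv_i$, $\|v\|^2=\langle v,v\rangle$, and $\|v\|_1=\frac1n\sum_i|v_i|$. The Euclidean norm is $|v|_2$. Finally, set
$$N=K\Lambda(1+\sigma)\log n,\qquad m=\lfloor pK\rfloor-1 .$$

## 3 Self-Clustering Rollout Designs

The basic operation uses a small batch of treatments to multiply a chosen vector by the unknown matrix $W$. Fix a small $\eta>0$. A *reading* is the average of $\lceil\eta^{-5}\rceil$ rounds at the current assignment.

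We first calibrate. Take a baseline reading, treat each individual independently with probability $\eta$, and take another reading. Let $b_i$ be the change in $i$'s reading divided by $\eta$. Let $\hat a_i$ minimize $|ar_i-b_i|$ over $1/\Lambda\le|a|\le1$.

**Definition 1 (Probe).** Let $U$ be the treated set and let $v\in[-1,1]^n$.

1. Put each untreated individual in a batch $\mathcal B$ independently with probability $\eta$. For $j\in\mathcal B$, draw independent signs $\chi_j$ with mean $v_j$.
2. Take a reading $y^0$. Treat the batch members with $\chi_j=1$ and take a reading $y^1$. Treat the rest of the batch and take a reading $y^2$.
3. With $U'=U\cup\mathcal B$ and a fresh $\xi\sim N(0,I)$, return
$$\mathsf W(v)_i=\mathbb I(i\notin U')\,\frac{2y^1_i-y^0_i-y^2_i}{\eta\,\hat a_i}+\eta\xi_i .$$

The input affects only the *order* in which the batch is treated. The treated set left behind does not depend on $v$, which is what makes irreversibility manageable.

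**Definition 2 (Self-Clustering Rollout).**

- **Stage 1.** Use probes, as specified in Appendix A.3, to construct for each $i$ a random set $H_i$ of size at most $n/K$, called its *hull*. If this stage would treat more than $n/(2K)$ individuals, stop it and use empty hulls.
- **Stage 2.** Draw *egos* $i_1,\dots,i_m$ independently and uniformly, and draw their hulls independently. Treat the egos and their hulls, and take a final reading.

The estimator is
$$\widehat{\mathrm{TTE}}=\tfrac1m\textstyle\sum_{k=1}^m\big(y^{\rm final}_{i_k}-y^{\rm baseline}_{i_k}\big).\tag{1}$$

Hulls may overlap. The design competes with the best partition without having to output one.

## 4 Theoretical Results

**Theorem 1.** For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ with the following property. Suppose that Assumptions 1 and 2 hold, that $pK\ge2$ and $n\ge N^C$, and that either

1. $\max_{ij}W_{ij}\le N^{-C}$, or
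2. $W=\mathrm{Adj}/d$ for an arbitrary undirected graph with a known degree bound $d$.

Then there is a graph-agnostic rollout with budget $p$ and at most $N^C$ rounds under which estimator (1) satisfies
$$\big|\mathbb E\,\widehat{\mathrm{TTE}}-\mathrm{TTE}\big|\le\phi_K(W)+\delta,\qquad\sqrt{\mathrm{MSE}}\le\phi_K(W)+\delta+\frac3{\sqrt m}.$$

The guarantee holds network by network. It needs no spectral gap, no random graph model, and no knowledge of $\phi_K(W)$. The design is that of Definition 2, except that a simpler rule finds the hulls when $d$ is small.

The design does not work by recovering edges. Suppose that $Y=Wz$ and that two $d$-regular graphs differ by one edge switch. After $T$ rounds, their transcripts have Kullback–Leibler divergence at most $2T/(\sigma d)^2$. This vanishes when $K,\Lambda$ and $\sigma>0$ are fixed, $T=N^C$, and $d$ is any positive power of $n$.

The main difficulty is that a random probe has correlation only about $n^{-1/2}$ with a hidden cluster, while nonlinearity causes systematic errors that can be as large as $1/\mathrm{polylog}\,n$. We show that these errors are *stable*: nearby inputs can be coupled to have nearly equal errors. Stable errors cannot hold an expanding iteration near zero.

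### 4.1 The Value of Knowing the Network

For the remaining results, let $\Lambda\ge4$, $2/K\le p\le1/4$, and $n\ge2K$. For $\phi\in[0,1]$, let $\mathcal M(\phi)$ consist of the models that satisfy Assumptions 1 and 2 and have unit row sums, $\max W_{ij}\le2K/n$, and $\phi_K(W)\le\phi$.

**Theorem 2.** There is an absolute constant $c>0$ such that every rollout with budget $p$ and every estimator have worst-case MSE at least $c\big(\phi^2+\frac1{pK}\big)$ on $\mathcal M(\phi)$. This holds even if $W$ is known, $\sigma=0$, and the number of rounds is unlimited.

Taking $\delta=K^{-1/2}$ in Theorem 1 and using $m\ge pK/3$ gives a matching upper bound.

**Corollary 1.** Fix $K,p,\Lambda,\sigma$ and let $n$ be sufficiently large. The minimax MSE on $\mathcal M(\phi)$ is within absolute constant factors of $\phi^2+\frac1{pK}$. This holds both for rollouts that know $W$ and for graph-agnostic rollouts with $(\log n)^{O_K(1)}$ rounds.

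### 4.2 The Need for Adaptivity

A rollout has *$R$ phases of length $T$* if it consists of $R$ blocks of at most $T$ rounds, and each block's assignments depend only on internal randomness and on earlier blocks.

**Theorem 3.** Let $\sigma>0$, and suppose that a graph-agnostic rollout with budget $p$ has $R$ phases of length $T$, where
$$\Big(1+\frac{KT}{8\sigma^2}\Big)^{R-1}\le\frac n{32K\log(3K)}.$$
Then every estimator has worst-case MSE at least $1/128$ on $\mathcal M(0)$.

Fix $K$ and $\sigma$, and let $n$ grow. Non-adaptive rollouts have constant error however long they run. To go below $1/128$, two phases need $\Omega(n)$ rounds, and polylogarithmically many rounds need $\Omega(\log n/\log\log n)$ phases. Taking $T=1$ shows that every graph-agnostic design needs $\Omega(\log n)$ rounds. In contrast, Theorem 1 gives MSE $O(1/(pK))$ on this class.

**Remark (Scope).** The exponent $C(\delta)$ is large, so Theorem 1 establishes what is possible and is not yet a practical protocol. It uses individual outcomes that do not drift over time. It does not cover directed networks, unknown degrees, or arbitrary mixtures of strong and weak ties. When $\beta$ is small and known, interpolation may be more accurate and needs no good clustering.

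## Appendix A: Proofs

Besides the inequalities of Hoeffding, Chernoff, and Pinsker, we use four standard facts.

- **Schur test.** A matrix with absolute row sums at most $\alpha$ and absolute column sums at most $\alpha'$ has operator norm at most $\sqrt{\alpha\alpha'}$.
- **Gaussian Poincaré inequality.** A 1-Lipschitz function of $N(0,I)$ has variance at most 1.
- **Kantorovich–Rubinstein duality.** If $|\mathbb E\psi(X)-\mathbb E\psi(X')|\le\alpha$ for every 1-Lipschitz $\psi$, then some coupling has $\mathbb E|X-X'|_2\le\alpha$.
- **Donsker–Varadhan inequality.** $\mathbb E_PV\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^V$.

### A.1 Probes Are Accurate and Stable

Suppose at most $J$ probes will be made. Given $\epsilon\in(0,1)$, set
$$\eta=\big(c_0\epsilon/(JN)\big)^4,\qquad\bar\eta=4J\eta,$$
where $c_0$ is a small absolute constant.

The *state* after $t$ probes is $(t,U,\hat a)$. The law of the next probe depends only on the state and the input. Call the state *good* if
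$$|U|\le2(t+1)\eta n,\qquad\|W\mathbf 1_U\|_\infty\le2(t+1)\eta,\qquad|\hat a_i-a_i|\,r_i\le10\Lambda\bar\eta\ \text{ for all }i\notin U.$$
Good states respect the Stage 1 budget, since $\bar\eta\le1/(2K)$.

**Lemma 1.** Suppose that $\max W_{ij}\le\eta^8$ and $n\ge\eta^{-8}$. Calibration produces a good state with probability at least $1-\epsilon$. From any good state with $t<J$, the following hold for all $v,v'\in[-1,1]^n$.

(a) With probability at least $1-\epsilon$, the new state is good, $\|\mathsf W(v)-Wv\|\le\epsilon$, and $|\mathsf W(v)_i|\le|(Wv)_i|+\epsilon$ for every $i$.

(b) The probes with inputs $v$ and $v'$ can be coupled so that they reach the same state and, with probability at least $1-\epsilon$,
$$\|\mathsf W(v)-\mathsf W(v')-W(v-v')\|\le\epsilon\|v-v'\|.$$

*Proof.* We have $\sum_jW_{ij}^2\le\eta^8$. Hoeffding's inequality and Gaussian tail bounds therefore give the following for all $i$, except with probability $O(1/n)$:

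- $|\mathcal B|\le2\eta n$;
- $(W\mathbf 1_{\mathcal B})_i$ and $\sum_{j\in\mathcal B}W_{ij}\chi_j$ are within $\eta^2$ of their means;
- each reading has error at most $\eta^2$, and $|\eta\xi_i|\le\sqrt\eta$.

Call $\mathcal B$ *typical* if $|\mathcal B|\le2\eta n$ and $\|W\mathbf 1_{\mathcal B}\|_\infty\le2\eta$. A typical batch leads to a good state. For such a batch, Assumption 2 gives
$$|\partial_jY_i(z)-a_iW_{ij}|\le2\Lambda\bar\eta W_{ij}\qquad(i\notin U',\ j\in\mathcal B,\ z\le\mathbf 1_{U'}).\tag{2}$$

The same bounds apply to the calibration batch. Summing (2) over that batch gives $|b_i-a_ir_i|\le4\Lambda\bar\eta+3\eta\le5\Lambda\bar\eta$ for untreated $i$. Since $\hat a_i$ fits $b_i$ at least as well as $a_i$ does, the calibrated state is good.

*Part (a).* For $i\notin U'$, summing (2) gives
$$2y_i^1-y_i^0-y_i^2=a_i\textstyle\sum_{j\in\mathcal B}W_{ij}\chi_j+O(\Lambda\bar\eta\eta)=\eta a_i(Wv)_i+O(\Lambda\bar\eta\eta).$$
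Since $|(Wv)_i|\le r_i$, it follows that $\mathsf W(v)_i=(Wv)_i+O(\Lambda^2\bar\eta+\sqrt\eta)$. On the at most $\bar\eta n$ coordinates in $U'$, we have $|\mathsf W(v)_i|\le\sqrt\eta$. This proves (a).

*Part (b).* Give both probes the same batch and the same reading noise, and condition on a typical batch. Apart from the shared noise, the output is $G(\chi)+\eta\xi$ for a fixed map $G$.

Let $D(\chi)$ have columns $D_j=\frac12\big(G(\chi^{j\to1})-G(\chi^{j\to-1})\big)$ for $j\in\mathcal B$, and zero columns elsewhere. Define
$$E=\mathrm{diag}\big(\mathbb I(i\notin U')\,a_i/\hat a_i\big),\qquad W_{\mathcal B}=EW\,\mathrm{diag}(\mathbf 1_{\mathcal B})/\eta .$$
For $j\in\mathcal B$, Assumption 1 and (2) give
$$|D_{ij}|\le\Lambda W_{ij}/\eta,\qquad|(D-W_{\mathcal B})_{ij}|\le2\Lambda^2\bar\eta W_{ij}/\eta .$$
The columns of $W$ indexed by $\mathcal B$ have row sums at most $2\eta$. By the Schur test,
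$$\|D(\chi)-W_{\mathcal B}\|_{\rm op}=O(\Lambda^2J\sqrt\eta).\tag{3}$$

Let $\psi$ be 1-Lipschitz for $|\cdot|_2$. Put $\tilde\psi(y)=\mathbb E\psi(y+\eta\xi)$ and $\Psi(v)=\mathbb E\tilde\psi(G(\chi)-W_{\mathcal B}v)$. We will bound $\nabla\Psi$.

Write $y=G(\chi)-W_{\mathcal B}v$. Flipping $\chi_j$ moves $y$ by $\eta e_j$, where $e_j=-2\chi_jD_j/\eta$. A Gaussian change of measure gives
$$\tilde\psi(y+\eta e_j)-\tilde\psi(y)=\eta\,e_j\cdot\nabla\tilde\psi(y)+q_j,$$
where
$$q_j=\mathbb E_\xi[\psi(y+\eta\xi)Q_j],\qquad Q_j=e^{e_j\cdot\xi-|e_j|_2^2/2}-1-e_j\cdot\xi .$$
Differentiating both the product law of $\chi$ and the term $W_{\mathcal B}v$, we obtain
$$\frac{\partial\Psi}{\partial v_j}=\mathbb E_\chi\Big[\big((D-W_{\mathcal B})^{\top}\nabla\tilde\psi(y)\big)_j-\tfrac12\chi_jq_j\Big]\qquad(j\in\mathcal B).\tag{4}$$
The other partial derivatives vanish.

Each $Q_j$ has mean zero, and $\mathbb EQ_jQ_k=e^{g_{jk}}-1-g_{jk}$ with $g_{jk}=e_j\cdot e_k$. The matrix $W^2$ has entries at most $\eta^8$ and row sums at most 1. Hence
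$$|g_{jk}|\le4\Lambda^2\eta^{-4}(W^2)_{jk}\le1,\qquad\textstyle\sum_k|\mathbb EQ_jQ_k|\le\sum_kg_{jk}^2\le16\Lambda^4 .$$
The Gram matrix of the $Q_j$ therefore has norm at most $16\Lambda^4$. By the Poincaré inequality,
$$\textstyle\sum_jq_j^2\le16\Lambda^4\,\mathrm{Var}\,\psi(y+\eta\xi)\le16\Lambda^4\eta^2 .$$
Together with (3) and (4), this gives $|\nabla\Psi|_2=O(\Lambda^2J\sqrt\eta)$. Kantorovich–Rubinstein duality now supplies a coupling with
$$\mathbb E\|\mathsf W(v)-\mathsf W(v')-W_{\mathcal B}\Delta\|=O(\Lambda^2J\sqrt\eta)\|\Delta\|,\qquad\Delta=v-v'.$$

It remains to replace $W_{\mathcal B}$ by $W$. With $F=\mathrm{diag}(\mathbf 1_{U^c})$,
$$W_{\mathcal B}-W=EW\big(\mathrm{diag}(\mathbf 1_{\mathcal B})/\eta-F\big)+EW(F-I)+(E-I)W .$$
We bound the three terms, using $\|E\|_{\rm op}\le\Lambda$.

- Batch memberships are independent, so $\mathbb E_{\mathcal B}\|W(\mathrm{diag}(\mathbf 1_{\mathcal B})/\eta-F)\Delta\|^2\le\eta^7\|\Delta\|^2$.
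- The Schur test gives $\|W(F-I)\|_{\rm op}\le\sqrt{\bar\eta}$.
- The rows of $(E-I)W$ indexed by $U'$ form a matrix of norm at most $\sqrt{\bar\eta}$, by symmetry of $W$. The other rows have absolute row sums at most $10\Lambda^2\bar\eta$ and column sums at most $2\Lambda$.

The expected total error on typical batches is thus $O(\Lambda^2J\sqrt\eta)\|\Delta\|\le\frac12\epsilon^2\|\Delta\|$. Markov's inequality proves (b). ∎

### A.2 Finding Hidden Structure

Let $Z$ be symmetric with absolute row sums at most 1. An *$\epsilon$-probe for $Z$* is a procedure $\mathsf Z$ with the following two properties from every good state.

- **Accuracy.** With probability at least $1-\epsilon$, the new state is good, $\|\mathsf Z(v)-Zv\|\le\epsilon$, and $\|\mathsf Z(v)\|_\infty\le\|v\|_\infty+\epsilon$.
- **Stability.** Lemma 1(b) holds with $Z$ in place of $W$.

Inputs outside $[-1,1]^n$ are clipped. In this subsection, $\gamma\in(0,1)$ is fixed, and $C_\gamma$ denotes sufficiently large constants depending only on $\gamma$.

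**Lemma 2.** There are a number $\rho\ge(\log n)^{-C_\gamma}$ and a procedure with the following property. The procedure uses at most $(\log n)^{C_\gamma}$ $\epsilon$-probes, for any $\epsilon\le(\log n)^{-C_\gamma}$. If $\|Zf\|\ge\gamma$ for some $f\in[-1,1]^n$, then with probability at least $1/3$ it returns $x\in[-1,1]^n$ with
$$\|x\|\le\rho,\qquad\|Zx\|\ge\gamma^2\rho/24 .$$

*Proof.* Set
$$t^*=\lceil\log_2(2000\sqrt n)\rceil,\quad\zeta=\tfrac1{20t^*},\quad\ell=\lceil\log_2\tfrac1\zeta\rceil,\quad k=\lceil32\gamma^{-2}\log\tfrac1\zeta\rceil,\quad\rho=\tfrac13\zeta\gamma^\ell .$$
Both $k$ and $\ell$ are $O_\gamma(\log\log n)$. We may therefore require
$$\epsilon':=4k3^k\epsilon\le\rho/6,\qquad6kt^*\epsilon\le0.01 .$$

*A flat filter.* Define the polynomial
$$P(s)=\Pr\big(\mathrm{Bin}(k,s^2)\ge k\gamma^2/8\big).$$
Its degree is at most $2k$, and its absolute coefficients sum to at most $3^k$. On $[-1,1]$, Markov's inequality gives $0\le P(s)\le\min(1,8s^2/\gamma^2)$. Chernoff's bound gives $P(s)\ge1-\zeta$ for $|s|\ge\gamma/2$. Below, $P$ stands for $P(Z)$.

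Let $u=Z^\ell f/\|Z^\ell f\|$. Jensen's inequality for the spectral measure of $f$ gives $\|Z^\ell f\|\ge\gamma^\ell$. The part of $u$ on eigenvalues of modulus below $\gamma/2$ therefore has norm at most $2^{-\ell}\le\zeta$. Thus
$$\|u\|=1,\qquad\|u\|_\infty\le\gamma^{-\ell},\qquad\|Pu-u\|\le2\zeta.\tag{5}$$

For $x\in[-\frac12,\frac12]^n$, compute $w_0=x$ and $w_{j+1}=\mathsf Z(w_j)$ for $j<2k$. Let $\mathsf P(x)$ be the combination of the $w_j$ with the coefficients of $P$. When the probes are accurate, all $w_j$ lie in $[-1,1]^n$ and $\|w_j-Z^jx\|\le j\epsilon$. When two coupled runs are also stable,
$$\|w_j'-w_j-Z^j(x'-x)\|\le\big((1+\epsilon)^j-1\big)\|x'-x\|\le2j\epsilon\|x'-x\|.$$
On these events,
$$\|\mathsf P(x)-Px\|\le\epsilon',\qquad\|\mathsf P(x')-\mathsf P(x)-P(x'-x)\|\le\epsilon'\|x'-x\|.\tag{6}$$

*The procedure.* Draw $v_0\sim N(0,(\rho/10)^2I)$. For $t<t^*$, let $x_t$ be $v_t$ clipped to $[-\frac12,\frac12]^n$, and set $v_{t+1}=2\mathsf P(x_t)$. Return $x_t$ for the first $t$ with $\|v_{t+1}\|>\rho$, or zero if there is none. Call a run *stuck* if $\|v_t\|\le\rho$ for all $t\le t^*$.

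*Two runs cannot both be stuck.* Consider a second run from the same state, started at $v_0'=v_0+\alpha u$ with $\alpha=\rho/(500\sqrt n)$. The two initial laws are within total variation distance $0.01$. The probabilities of being stuck therefore differ by at most $0.01$.

Couple the runs probe by probe. With probability at least $0.99$, (6) holds throughout. Suppose that it does and that both runs are stuck.

We can write $x_t'-x_t=D_t(v_t'-v_t)$, where $D_t$ is diagonal with entries in $[0,1]$. An entry equals 1 unless one of the runs is clipped there. By Chebyshev's inequality, this happens on at most $8\rho^2n$ coordinates. By (5),
$$\|(I-D_t)u\|\le\sqrt8\,\rho\gamma^{-\ell}\le\zeta .$$

Put $e_t=(v_t'-v_t)/(2^t\alpha)-u$, so that $e_0=0$. Since $P$ and $D_t$ are contractions,
$$\|e_{t+1}\|\le\|PD_t(u+e_t)-u\|+\epsilon'(1+\|e_t\|)\le\|e_t\|+4\zeta$$
as long as $\|e_t\|\le1$. Hence $\|e_{t^*}\|\le1/5$. It follows that
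$$\|v'_{t^*}-v_{t^*}\|\ge\tfrac45\,2^{t^*}\alpha>2\rho,$$
which is impossible if both runs are stuck.

So both runs are stuck with probability at most $0.01$, and the first is stuck with probability at most $0.51$. Also $\Pr(\|v_0\|>\rho)\le0.01$. With probability above $1/3$, the returned vector therefore has $\|x\|\le\rho$ and $\|Px\|\ge\rho/2-\epsilon'\ge\rho/3$. Since $P(s)\le8|s|/\gamma^2$, this gives $\|Zx\|\ge\gamma^2\rho/24$. ∎

The vector found by Lemma 2 is small. The next lemma combines many such vectors into a witness whose strength does not depend on $n$.

**Lemma 3.** There are a constant $c_\gamma>0$ and a procedure with the following property. The procedure uses $J_0\le(\log n)^{C_\gamma}$ $\epsilon$-probes, for any $\epsilon\le(\log n)^{-C_\gamma}$, and returns $g,h\in\{0,\pm1\}^n$. If $\langle f',Zf\rangle\ge3\gamma$ for some $f,f'\in[-1,1]^n$, then $\langle g,Zh\rangle\ge c_\gamma$ with probability at least $1-1/n-J_0\epsilon$.

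*Proof.* Put $b=\gamma^2/48$, $\kappa=b^4/16$, and $\omega=b^2\rho^2/4$. We work on the event that all probes are accurate.

Maintain a set $\mathcal R$, initially $[n]$. Let $Z_{\mathcal R}$ be $Z$ with the rows and columns outside $\mathcal R$ set to zero. Masking inputs and outputs gives an $\epsilon$-probe for $Z_{\mathcal R}$. As long as $|\mathcal R^c|\le\gamma n$,
$$\|Z_{\mathcal R}f\|\ge\langle f',Z_{\mathcal R}f\rangle\ge3\gamma-2\gamma=\gamma .$$

*One step.* Run Lemma 2 on $Z_{\mathcal R}$ a total of $C_\gamma\log n$ times. Restrict each output to $\mathcal R$ and round its entries toward zero to multiples of $b\rho$. Except with probability $\omega/(10n)$, some resulting $x$ has $\|x\|\le\rho$ and $\|Zx\|\ge b\rho$.

For $s\in[0,1]$, let $x^s_i=\mathrm{sgn}(x_i)\,\mathbb I(|x_i|>s)$ and $\mu_s=\|x^s\|^2$. There are at most $1/(b\rho)$ distinct nonzero vectors $x^s$. We claim that one of them satisfies
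$$\|Zx^s\|^2>\kappa\mu_s+\omega.\tag{7}$$

Suppose not. For $s<t$, the Cauchy–Schwarz inequality bounds $\langle Zx^s,Zx^t\rangle$ by $\kappa\mu_s+\omega$. This inner product is also at most $\|Zx^s\|_\infty\|Zx^t\|_1\le\mu_t$. Use the second bound when $s<\sqrt\kappa\,t$ and the first otherwise. Since $x=\int_0^1x^s\,ds$ and $\|x\|^2=\int_0^12s\mu_s\,ds$,
$$\|Zx\|^2=2\iint_{s<t}\langle Zx^s,Zx^t\rangle\,ds\,dt\le2\sqrt\kappa\,\|x\|^2+\omega\le\tfrac34b^2\rho^2 .$$
This contradiction proves (7).

Probe all the level vectors, and accept one vector $y$ with $\|\mathsf Z(y)\|^2\ge\kappa\|y\|^2+\omega/2$. For $3\epsilon\le\omega/4$, (7) shows that such a vector exists. Any accepted vector satisfies
$$\|y\|^2\ge\|Zy\|^2\ge\kappa\|y\|^2+\omega/4 .$$
Remove its support from $\mathcal R$. If no vector is accepted, stop and return $g=h=0$.

*Combining the steps.* Within $4/\omega$ steps, the accepted vectors $y_1,y_2,\dots$ have disjoint supports of total size above $\gamma n$. For $h=\sum_j\pm y_j$ with independent uniform signs,
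$$\mathbb E\|Zh\|^2=\textstyle\sum_j\|Zy_j\|^2\ge\kappa\gamma .$$
Since $\|Zh\|^2\le\|Zh\|_1\le1$, we have $\|Zh\|_1\ge\kappa\gamma/2$ with probability at least $\kappa\gamma/2$.

Probe $C_\gamma\log n$ independent choices of $h$, and keep the one with the largest $\|\mathsf Z(h)\|_1$. Let $g=\mathrm{sgn}\,\mathsf Z(h)$. Except with probability $1/(2n)$,
$$\langle g,Zh\rangle\ge\kappa\gamma/2-2\epsilon\ge\kappa\gamma/4=:c_\gamma.\qquad∎$$

### A.3 Constructing the Hulls

Set $M=\lceil20/\delta\rceil$, $\gamma=1/(4M^2)$, and $\mathcal L=\{K/M,2K/M,\dots,K\}$.

Let $\mathcal P$ be a partition of $[n]$. For cells $A,B\in\mathcal P$ and $\lambda\in\mathcal L$, define
$$w_{AB}=\frac1n\sum_{i\in A,\,j\in B}W_{ij},\qquad s_{AB}=\frac{|A||B|}{n^2},\qquad X_{AB}=\frac{w_{AB}}{w_{AB}+\lambda s_{AB}},$$
$$Z^\lambda_{ij}=\tfrac12\big[(1-X_{AB})W_{ij}-\lambda X_{AB}/n\big]\qquad(i\in A,\ j\in B).$$
Call $\mathcal P$ *regular* if $\langle f',Z^\lambda f\rangle\le4\gamma$ for all $\lambda\in\mathcal L$ and all $f,f'\in[-1,1]^n$.

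Let $\bar w=\frac1n\sum_ir_i\le1$. The weight that hulls built from $\mathcal P$ can capture is
$$\mathrm{val}(\mathcal P)=\max\Big\{\sum_{A,B}w_{AB}H_{AB}:\ 0\le H_{AB}\le1,\ \sum_B|B|H_{AB}\le\frac nK\ \text{ for all }A\Big\}.\tag{8}$$
Refining $\mathcal P$ cannot decrease this value.

**Lemma 4.** If $\mathcal P$ is regular, then $\mathrm{val}(\mathcal P)\ge\bar w-\phi_K(W)-5/M$.

*Proof.* By linear programming duality, row $A$ contributes
$$\min_{\lambda\ge0}\Big\{\frac{\lambda|A|}{nK}+\sum_B(w_{AB}-\lambda s_{AB})_+\Big\}$$
to (8). This contribution is at most $|A|/n$, so a minimizer is at most $K$. Round it up to $\lambda_A\in\mathcal L$. This increases the expression by at most $|A|/(nM)$.

Let $\Gamma_{ij}=\mathbb I(\pi(i)=\pi(j))$ for an optimal clustering. For $i\in A$ and $j\in B$, we have the identity
$$\frac{W_{ij}}n-\frac\lambda{n^2}=(2X_{AB}-1)\Big(\frac{W_{ij}}n+\frac\lambda{n^2}\Big)+\frac4nZ^\lambda_{ij}.$$
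Take $\lambda=\lambda_A$, multiply by $\Gamma_{ij}$, and sum. The first term on the right contributes at most $(w_{AB}-\lambda_As_{AB})_+$ on $A\times B$. Each row of $\Gamma$ sums to at most $n/K$. Therefore
$$\bar w-\phi_K(W)\le\mathrm{val}(\mathcal P)+\frac1M+\frac4n\sum_{\lambda\in\mathcal L}\ \sum_{i\in S_\lambda}\sum_jZ^\lambda_{ij}\Gamma_{ij},$$
where $S_\lambda$ is the union of the cells with $\lambda_A=\lambda$.

Let $f$ assign an independent uniform sign to each cluster, so that $\Gamma=\mathbb Eff^\top$. The last term then equals $4\sum_\lambda\mathbb E\langle f\mathbf 1_{S_\lambda},Z^\lambda f\rangle$, which is at most $16M\gamma=4/M$. ∎

**Lemma 5.** Define $\Phi_\lambda(\mathcal P)=\sum_{A,B}w_{AB}\log(1/X_{AB})$, omitting terms with $w_{AB}=0$. Then $0\le\Phi_\lambda\le\log(1+K)$. If $\mathcal P'$ refines $\mathcal P$, and $g,h\in[-1,1]^n$ are constant on the cells of $\mathcal P'$, then
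$$\Phi_\lambda(\mathcal P)-\Phi_\lambda(\mathcal P')\ge2\langle g,Z^\lambda h\rangle^2,$$
where $Z^\lambda$ is the matrix associated with $\mathcal P$.

*Proof.* Use primes for the quantities of a pair of refined cells, and write $X$ for the value on its parent pair. Put $\nu'=w'+\lambda s'$. The decrease in $\Phi_\lambda$ equals $\sum w'\log\frac{w'}{\nu'X}$.

The arrays $w'$ and $\nu'X$ both have total mass $\bar w\le1$. By Pinsker's inequality, the decrease is at least $\frac12\big(\sum|w'-\nu'X|\big)^2$. On each pair of refined cells, $w'-\nu'X=\frac2n\sum Z^\lambda_{ij}$. This proves the inequality.

In particular, $\Phi_\lambda$ is largest for the trivial partition. There it equals $\bar w\log(1+\lambda/\bar w)\le\log(1+K)$. ∎

**Stage 1.** Start from the trivial partition and perform
$$I=\lfloor2M\log(1+K)/c_\gamma^2\rfloor+1$$
sweeps. Each sweep has three steps.

1. Probe $\mathbf 1_B$ for every cell $B$, and form the estimates $\langle\mathbf 1_A,\mathsf W(\mathbf 1_B)\rangle$. Let $\hat w$ be a closest array, in total absolute difference, among the symmetric nonnegative arrays with $\sum_B\hat w_{AB}\le|A|/n$.
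2. For each $\lambda\in\mathcal L$, define $\hat X$ and $\hat Z^\lambda$ using $\hat w$ in place of $w$. Run Lemma 3 on $\hat Z^\lambda$.
3. Refine the partition by the values of all $2M$ returned vectors.

After the last sweep, repeat step 1 and solve (8) with $\hat w$. For $i\in A$, let the hull $H_i$ contain each $j\in B$ with marginal probability $H_{AB}$. Systematic sampling achieves these marginals with $|H_i|\le n/K$.

There are never more than $L=9^{MI}=K^{O_\delta(1)}$ cells. Let $\epsilon$ be the accuracy parameter of the probes of $W$. We check three facts about the sweeps.

*The estimated weights are accurate.* The true array $w$ is feasible in step 1. When the probes are accurate, it follows that $\sum|\hat w-w|\le2L\epsilon$. The identity
$$(w+\lambda s)(X-\hat X)=(1-\hat X)(w-\hat w)$$
then gives
$$|\langle f',(\hat Z^\lambda-Z^\lambda)f\rangle|\le L\epsilon\qquad\text{for all }f,f'\in[-1,1]^n.\tag{9}$$

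*The matrix $\hat Z^\lambda$ is admissible in Lemma 3.* It is symmetric. Since $\lambda\hat X_{AB}\le\hat w_{AB}/s_{AB}$, we have $\sum_B|B|\lambda\hat X_{AB}/n\le1$. Its absolute row sums are therefore at most 1.

*It can be probed.* For $i\in A$,
$$(\hat Z^\lambda v)_i=\tfrac12\sum_B(1-\hat X_{AB})\big(W(v\mathbf 1_B)\big)_i-\tfrac12\sum_B\lambda\hat X_{AB}\langle\mathbf 1_B,v\rangle .$$
The second sum is known. Replace each $W(v\mathbf 1_B)$ by a probe. Lemma 1, together with $\sum_B|(W(v\mathbf 1_B))_i|\le\|v\|_\infty$, shows that the result is a $2L\epsilon$-probe for $\hat Z^\lambda$.

### A.4 Theorem 1

*Case 1.* Stage 1 makes at most $J=(I+1)L(1+MJ_0)=N^{O_\delta(1)}$ probes. This bound does not depend on $\epsilon$. Choose $\epsilon=N^{-O_\delta(1)}$ small enough that Lemma 3 applies with accuracy $2L\epsilon$, and that
$$L\epsilon\le\min\{\gamma,\ c_\gamma/2,\ \delta/16\},\qquad J\epsilon\le\delta^2/200 .$$
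Then $\eta=N^{-O_\delta(1)}$. For $C$ large enough, the hypotheses of Lemma 1 hold and the number of rounds is at most $N^C$. A union bound shows that, with probability at least $1-\delta^2/16$, every probe is accurate and every call to Lemma 3 meets its guarantee.

Work on this event, and consider a sweep that starts from an irregular partition. By (9), some $\hat Z^\lambda$ satisfies the hypothesis of Lemma 3. The returned vectors then have $\langle g,Z^\lambda h\rangle\ge c_\gamma/2$. By Lemma 5, $\sum_\lambda\Phi_\lambda$ decreases by at least $c_\gamma^2/2$. This cannot happen in all $I$ sweeps, so some partition in the sequence is regular.

The final partition refines that one, so its value obeys the bound of Lemma 4. Solving (8) with $\hat w$ loses at most $4L\epsilon$. The average weight missed by the hulls therefore satisfies
$$\ell:=\frac1n\sum_{i,j}W_{ij}\Pr(j\notin H_i\mid\text{Stage 1})\le\phi_K(W)+\frac5M+4L\epsilon\le\phi_K(W)+\frac\delta2 .$$
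We always have $\ell\le1$. Hence $(\mathbb E\ell^2)^{1/2}\le\phi_K(W)+3\delta/4$.

The design treats at most $n/(2K)+mn/K+m\le pn$ individuals, because $n\ge2K^2$.

Let $\tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0)$, so that $|\tau_i|\le2$. The error of (1) is the sum of three terms.

- The sampling error $\frac1m\sum_k\tau_{i_k}-\mathrm{TTE}$ has mean zero and $L^2$ norm at most $2/\sqrt m$.
- The exposure error is $\frac1m\sum_k\big(Y_{i_k}(z^{\rm final})-Y_{i_k}(\mathbf 1)\big)$. By Assumption 1, its absolute value is at most $\frac1m\sum_k\ell_k$, where $\ell_k=\sum_{j\notin H_{i_k}}W_{i_kj}$. Given Stage 1, the $\ell_k$ are independent, lie in $[0,1]$, and have mean $\ell$. This term has expected absolute value at most $\mathbb E\ell$, and $L^2$ norm at most $(\mathbb E\ell^2)^{1/2}+1/(2\sqrt m)$.
- The reading noise has $L^2$ norm at most $2\sigma\eta^{5/2}\le\delta/4$.

Adding these bounds proves both claims.

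*Case 2.* Let $C_1$ be the constant from Case 1. If $d\ge N^{C_1}$, that case applies.

Otherwise, use readings of $O\big(1+\sigma^2(\Lambda^2d^2\log n+\delta^{-2})\big)$ rounds. Take a baseline reading, treat $m$ independent uniform egos, and take another reading. Then treat everyone whose reading moved by more than $1/(2\Lambda d)$, provided this respects the budget. Take a final reading and use (1).

Except with probability $m^2(d+1)^2/n+1/n$, the egos' closed neighborhoods are disjoint and the first two readings have all errors below $1/(4\Lambda d)$. On that event, Assumption 2 shows that every neighbor of an ego has a true change of at least $1/(\Lambda d)$ in absolute value. By Assumption 1, every other non-ego has no true change. Exactly the egos' closed neighborhoods are then treated, and the exposure error is zero.

For $C$ large enough, the exceptional probability is at most $\delta^2/16$, the budget is respected, and at most $N^C$ rounds are used. The same error decomposition completes the proof. ∎

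### A.5 Theorem 2

Let $n_0=n/K$. Let $W^0$ consist of $K$ disjoint cliques with weights $1/(n_0-1)$. Write $\bar z_\pi$ for the treated fraction of clique $\pi$. For bits $b_\pi\in\{0,1\}$, define
$$Y_i(z)=\tfrac12\bar z_{\pi(i)}+\tfrac12b_{\pi(i)}\big(\bar z_{\pi(i)}-\tfrac12\big)_+ .\tag{10}$$
These models lie in $\mathcal M(0)$, with $a_i=(n_0-1)/(2n_0)$. Indeed, for $z_i=0$ the second term changes $\partial_jY_i$ by at most $W_{ij}/2$, and only when $(Wz)_i+W_{ij}>1/2$. Their TTE is $\frac12+\frac1{4K}\sum_\pi b_\pi$.

*The term $1/(pK)$.* Draw $\vartheta$ uniformly from $[0,1]$, and draw the bits independently from $\mathrm{Bernoulli}(\vartheta)$. A bit affects the data only after more than half of its clique is treated. So at most $k=\lfloor2pK\rfloor\le K/2$ bits are revealed. Reveal further bits to make exactly $k$.

Given $\vartheta$, the revealed bits are independent Bernoulli variables however they were selected, and so are the unrevealed bits. The expected posterior variance of $\vartheta$ is $1/(6(k+2))$. At least half of the bits remain hidden, so the Bayes risk is at least
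$$\frac1{16}\cdot\frac14\cdot\frac1{6(k+2)}\ge\frac1{1152\,pK}.$$

*The term $\phi^2$.* For $b\in\{0,1\}$, take
$$W=(1-\phi)W^0+\phi\,\frac{\mathbf 1\mathbf 1^\top-I}{n-1},\qquad Y_i(z)=\tfrac12(Wz)_i+\tfrac b2\big((Wz)_i-1+\tfrac\phi2\big)_+ .$$
Both models lie in $\mathcal M(\phi)$, by the same check with $a_i=1/2$. Every feasible assignment has
$$(Wz)_i\le1-\phi+\phi\,\frac{pn}{n-1}\le1-\frac\phi2 .$$
The two models therefore give identically distributed data. Their TTEs differ by $\phi/4$, so the worst-case MSE is at least $\phi^2/64$. ∎

### A.6 Theorem 3

Let $\Pi$ be a uniformly random partition into $K$ cliques of size $n_0$. Compare model (10) with all bits 0 against the same model with all bits 1. Their TTEs are $1/2$ and $3/4$. With shared randomness, their transcripts agree unless some clique becomes more than half treated. We bound the probability of this event under the first model.

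Let $\bar z$ be the overall treated fraction, and put $V(z)=\max_\pi n_0(\bar z_\pi-\bar z)^2$. For fixed $z$, Hoeffding's inequality for sampling without replacement gives
$$\Pr\big(n_0(\bar z_\pi-\bar z)^2>u\big)\le2e^{-2u}.$$
Integrating and summing over cliques yields $\mathbb Ee^{V(z)}\le3K$.

Let $\mathcal I_t$ be the mutual information between $\Pi$ and the history through phase $t$, including all of the design's internal randomness. Then $\mathcal I_0=0$. Every assignment $z$ in phase $t+1$ is a function of this history. The Donsker–Varadhan inequality gives
$$\mathbb EV(z)\le\mathcal I_t+\log(3K).\tag{11}$$

Compare a round's observations with the reference law $N(\frac12\bar z\mathbf 1,\sigma^2I)$, which does not involve $\Pi$. The divergence is
$$\frac1{8\sigma^2}\sum_i(\bar z_{\pi(i)}-\bar z)^2\le\frac{KV(z)}{8\sigma^2}.$$
Conditional mutual information is at most the expected divergence from any such reference law. By the chain rule and (11),
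$$\mathcal I_{t+1}+\log(3K)\le\Big(1+\frac{KT}{8\sigma^2}\Big)\big(\mathcal I_t+\log(3K)\big).$$

If a clique is ever more than half treated, it remains so in the final assignment. Since $\bar z\le1/4$, that assignment has $V>n_0/16$. By (11) and Markov's inequality, this has probability at most
$$\frac{16K\log(3K)}n\Big(1+\frac{KT}{8\sigma^2}\Big)^{R-1}\le\frac12 .$$

The two transcript laws thus have total variation distance at most $1/2$. Every real $x$ satisfies $(x-\frac12)^2+(x-\frac34)^2\ge\frac1{32}$. The average of the two risks is therefore at least $\frac12\cdot\frac1{32}\cdot\frac12=\frac1{128}$. ∎
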